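# Recycling Planes Makes Proximity Control Linearly Convergent at Nondegenerate Critical Points of Semi-Infinite Maximum Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

We prove that the proximity control bundle algorithm for nonconvex semi-infinite maximum eigenvalue functions converges linearly in the total number of function evaluations, null steps included. The algorithm has to recycle its aggregate plane at serious steps, delay the deletion of planes in the inner loop, and keep the proximity parameter away from zero. The iterates are assumed to stay in a compact subset of the domain and to accumulate at a point satisfying strict complementarity, an upper growth estimate and a Łojasiewicz inequality with exponent $1/2$. Multiple eigenvalues and a continuum of active frequencies are allowed, and one eigenvector per step is enough. For semialgebraic functions the three conditions hold after almost every linear perturbation. Without recycling, the order $\log(1/\varepsilon)$ becomes $\log^2(1/\varepsilon)$, and this is sharp. Our constant is exponential in the dimension of the subdifferential. Under global derivative bounds, a variant based on centers of gravity needs only the Łojasiewicz inequality and has a constant linear in the number of variables.

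*Keywords:* Bundle method, null steps, linear convergence, maximum eigenvalue function, semi-infinite problem, $H_\infty$-norm

## 1. Introduction

A bundle method pays one function evaluation for every trial step, whether or not the step is accepted. A rate for the accepted, or serious, steps therefore says little unless the null steps between them can be counted too. For eigenvalue functions this looks unpromising. At a multiple eigenvalue the subdifferential is typically curved, so that no finite set of planes models the function correctly even to first order. We shall see that the method converges linearly all the same, if the right information is carried from one serious step to the next.

Our main concern is the minimization of

$$f(x)=\max_{\omega\in\Omega}\lambda_1(F(x,\omega)),\tag{1}$$

where $\Omega$ is compact and $F$ is a Hermitian matrix function of class $C^2$ in $x\in\mathbb R^n$. The squared closed-loop $H_\infty$-norm is of this form. Apkarian, Noll and Prot [1] introduced a proximity control algorithm for (1), building on [13, 14], and proved that its accumulation points are critical. In [1, Section 6] they note that a plane can be *recycled* at a new iterate by linearizing the underlying smooth function again. Their convergence proof makes no use of this device. It turns out to determine the order of the complexity.

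Our main result is Theorem 7.2. Suppose the algorithm recycles its aggregate plane, deletes planes in an inner loop only after the predicted progress has halved, and keeps the proximity parameter away from zero. Suppose its iterates stay in a compact subset of the domain and accumulate at a critical point which is nondegenerate in the sense of Section 2. Then accuracy $\varepsilon$ is reached after $O(\log(1/\varepsilon))$ trial steps, with memory bounded independently of $\varepsilon$. Each step needs one value of $f$, one active frequency and one eigenvector. Multiplicities and secondary peaks need not be estimated. The theorem applies to all maxima of $C^2$ functions over compact index sets, and hence to the classical convex proximal bundle method.

Let us compare this with earlier work. Rates for serious steps are studied in [2, 10, 17], and for exactly solved subproblems in [8]. When null steps are counted, the general bounds for convex Lipschitz functions with quadratic growth are of order $1/\varepsilon$, up to a logarithm [4, 9]. Linear rates are known for smooth or sharp functions [4] and for functions with finitely many smooth pieces [12, 22]. These classes do not cover a typical multiple eigenvalue. For linear semidefinite programs, Ding and Grimmer [5] obtain a linear rate under strict complementarity, provided every step computes at least as many eigenvectors as the multiplicity at the solution.

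For generic semialgebraic functions, Davis and Jiang [3] construct a method which locally needs $O(\log^3(1/\varepsilon))$ evaluations. Their class of functions is larger than ours, and their constant is dimension free. Ours grows exponentially with the dimension of the subdifferential at the limit, though it does not otherwise involve $n$. To our knowledge, Theorem 7.2 is the first linear rate, null steps included, for a bundle method with polyhedral models on generic eigenvalue problems, even convex ones.

The proof uses the $\mathcal{UV}$-decomposition of [15] and a packing argument. The latter may be seen as a continuous counterpart of the idea of Zhang and Sra [22] that two trial points must eventually fall on the same smooth piece.

Sections 2 to 4 set up the tools, and Section 5 states the algorithm. The inner loop is analyzed in Section 6 and the outer loop in Section 7. Section 8 verifies the hypotheses for eigenvalue problems, $H_\infty$-synthesis and generic semialgebraic functions. Section 9 shows that recycling cannot be omitted, and Section 10 treats degenerate problems with a different choice of trial points.

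## 2. Preparation

We consider functions

$$f(x)=\max_{z\in\mathcal Z}f_z(x),\qquad x\in D,\tag{2}$$

where $D\subset\mathbb R^n$ is open, $\mathcal Z$ is a compact metric space, and $f_z(x)$, $\nabla f_z(x)$, $\nabla^2f_z(x)$ are jointly continuous. For (1) we take $z=(\omega,e)$ with $\|e\|=1$ and $f_z(x)=e^{\mathsf H}F(x,\omega)e$.

An index $z$ is *active* at $x$ if $f_z(x)=f(x)$. An *evaluation* at $y$ returns $f(y)$ and one active index, or reports that $y\notin D$. The subdifferential $\partial f(x)$ is the convex hull of the active gradients, and its support function is the directional derivative of $f$ [19, Theorem 10.31].

A *mixture* $\pi$ is a probability measure on $\mathcal Z$ with finite support. We identify indices with point masses and put $f_\pi=\sum_z\pi_zf_z\le f$. The *plane* of $\pi$ at $x$ is

$$m_\pi(y,x)=f_\pi(x)+\nabla f_\pi(x)^\top(y-x).$$

Until Section 10 we assume that the serious iterates lie in a compact set $X\subset D$. This is the case if the initial level set is compact. Choose $r>0$ such that the closed $r$-neighbourhood of $X$ lies in $D$. Let $G,L>0$ bound $\|\nabla f_z\|$ and $\|\nabla^2f_z\|$ there. Then

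$$|f_\pi(y)-m_\pi(y,x)|\le\tfrac L2\|y-x\|^2\qquad(x\in X,\ \|y-x\|\le r),\tag{3}$$

and for the same $x,y$,

$$f(y)\ge f(x)+g^\top(y-x)-\tfrac L2\|y-x\|^2\qquad(g\in\partial f(x)).\tag{4}$$

With suitable constants, these estimates hold near any point of $D$.

Let $\bar x$ be critical, that is, $0\in\partial f(\bar x)$. We put

$$\mathcal V=\operatorname{span}\partial f(\bar x),\qquad \mathcal U=\mathcal V^\perp,\qquad s=\dim\mathcal V,\qquad \sigma(d)=\max_{g\in\partial f(\bar x)}g^\top d .$$

We call $\bar x$ *nondegenerate* if the following conditions hold.

**(H1)** The point $0$ lies in the relative interior of $\partial f(\bar x)$. Equivalently, $\sigma(v)\ge\mu\|v\|$ on $\mathcal V$ for some $\mu>0$.

**(H2)** There are $M>0$ and $\alpha\in(0,1]$ such that, for small $u\in\mathcal U$ and $v\in\mathcal V$,
$$f(\bar x+u)\le f(\bar x)+M\|u\|^2,\qquad f(\bar x+v)\le f(\bar x)+\sigma(v)+M\|v\|^{1+\alpha}.$$

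**(H3)** There is $\kappa>0$ such that $f(x)-f(\bar x)\le\kappa\operatorname{dist}(0,\partial f(x))^2$ near $\bar x$.

Condition (H1) is strict complementarity, and (H3) is the Łojasiewicz inequality with exponent $1/2$. We do not assume an active manifold or unique multipliers. The point $\bar x$ need not be a minimum, nor an isolated critical point.

Given $\Lambda>0$, we say that $h\ge0$ *certifies* $x$ if

$$f(y)\ge f(x)-h-\tfrac\Lambda2\|y-x\|^2\qquad\text{whenever }\|y-x\|\le r.\tag{5}$$

A point certified by $h=0$ is critical. Here is the quantitative version.

**Lemma 2.1.** *Suppose $h$ certifies $x$ and $2h<\Lambda r^2$. Then there is $\hat x$ with*
$$\|\hat x-x\|^2\le2h/\Lambda,\qquad \operatorname{dist}(0,\partial f(\hat x))^2\le8\Lambda h,\qquad f(x)\le f(\hat x)+2h.$$

**Proof.** Let $\hat x$ minimize $f(y)+\Lambda\|y-x\|^2$ over $\|y-x\|\le r$. The minimum is at most $f(x)$, so (5) gives the first estimate. In particular $\hat x$ is interior to the ball, whence $2\Lambda(x-\hat x)\in\partial f(\hat x)$. This gives the second estimate. The third follows from the first and (5). □

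## 3. Tangent program

Let $x\in X$ be the current serious iterate. A *bundle* $\mathcal G_k$ is a set of mixtures which contains an index active at $x$, and whose planes at $x$ form a compact set. Finite bundles suffice, but the spectral sets of [1, 13] are admitted as well. For $\delta_k>0$ define

$$\phi_k(y)=\max_{\pi\in\mathcal G_k}m_\pi(y,x),\qquad \psi_k(y)=\phi_k(y)+\tfrac{\delta_k}2\|y-x\|^2 .$$

The trial point $y^k$ is the minimizer of $\psi_k$. We measure the predicted progress by

$$p_k=f(x)-\phi_k(y^k),\qquad h_k=f(x)-\psi_k(y^k),$$

and call $h_k$ the *gap*. By (3), the gap certifies $x$ as soon as $\Lambda\ge\delta_k+L$.

The optimality condition provides a convex combination $\pi_k$ of elements of $\mathcal G_k$, the *aggregate*, such that

$$\nabla f_{\pi_k}(x)=\delta_k(x-y^k),\qquad m_{\pi_k}(y^k,x)=\phi_k(y^k).$$

Consequently

$$\psi_k(y)\ge m_{\pi_k}(y,x)+\tfrac{\delta_k}2\|y-x\|^2=f(x)-h_k+\tfrac{\delta_k}2\|y-y^k\|^2 .\tag{6}$$

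Taking $y=x$, and using $p_k=h_k+\frac{\delta_k}2\|y^k-x\|^2$, we find

$$h_k\le p_k\le2h_k,\qquad \delta_k\|y^k-x\|^2\le p_k.\tag{7}$$

We also have $\|y^k-x\|\le G/\delta_k$. Finally, replacing $\phi_k$ by a single plane shows that

$$h_k\le f(x)-f_\pi(x)+\tfrac1{2\delta_k}\|\nabla f_\pi(x)\|^2\qquad(\pi\in\operatorname{co}\mathcal G_k),\tag{8}$$

with equality for $\pi=\pi_k$.

## 4. Recycling the aggregate

When $x$ is replaced by $x^+$, a mixture $\pi$ is recycled by forming its new plane $m_\pi(\cdot,x^+)$. For an aggregate this does not require its whole history. Planes are points of $\mathbb R^{n+1}$, so by Carathéodory's theorem $\pi_k$ may be replaced by a mixture of at most $n+2$ of its indices with the same plane at $x$. Any such representative will do.

The next lemma shows that recycling lets an inner loop begin at the scale where the previous one ended.

**Lemma 4.1.** *Let $x^+=y^k$ satisfy $f(x^+)\le f(x)$ and $\|x^+-x\|\le r$. Suppose the first bundle at $x^+$ contains $\pi_k$, and the old and new proximity parameters lie in $[\underline\delta,\bar\delta]$. Then the first gap at $x^+$ is at most $C_0h_k$, where*
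$$C_0=2+L/\underline\delta+(\bar\delta+L)^2/\underline\delta^2 .$$

**Proof.** Put $d=\|x^+-x\|$, so that $d^2\le2h_k/\underline\delta$. By (3) and (7),
$$f(x^+)-f_{\pi_k}(x^+)\le p_k+\tfrac L2d^2\le(2+L/\underline\delta)h_k .$$
Moreover $\|\nabla f_{\pi_k}(x^+)\|\le(\bar\delta+L)d$. Now apply (8) at $x^+$. □

## 5. The algorithm

**Proximity control algorithm with recycling**

Parameters $0<\gamma<\tilde\gamma<\Gamma<1$ and $\underline\delta>0$.

0. **Initialize.** Choose $x\in D$, $\delta_1\ge\underline\delta$ and a bundle $\mathcal G_1$.
1. **Outer loop.** Stop if $x$ is critical. Otherwise put $k=1$.
2. **Trial step.** Compute $y^k,p_k,h_k,\pi_k$. If $k=1$, put $h_{\rm ref}=h_1$. If $y^k\notin D$, keep the bundle, put $\delta_{k+1}=2\delta_k$, increase $k$ and repeat this step. Otherwise obtain $f(y^k)$ and an index $z_k$ active at $y^k$.
3. **Acceptance and recycling.** Put $\rho_k=(f(x)-f(y^k))/p_k$. If $\rho_k\ge\gamma$, the step is *serious*. In that case replace $x$ by $y^k$ and choose a new first bundle containing $z_k$ and $\pi_k$. The new $\delta_1$ is $\max\{\underline\delta,\delta_k/2\}$ if $\rho_k>\Gamma$, and $\delta_k$ otherwise. Go to step 1. If $\rho_k<\gamma$, continue with step 4.
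4. **Bundle update.** Choose $\mathcal G_{k+1}\supset\mathcal G_k\cup\{z_k\}$. If $h_k\le h_{\rm ref}/2$, one may instead *compress*: choose any bundle $\mathcal G_{k+1}$ containing $z_k$ and $\pi_k$, and put $h_{\rm ref}=h_k$.
5. **Proximity control.** Put $\tilde\rho_k=(f(x)-m_{z_k}(y^k,x))/p_k$. Let $\delta_{k+1}=2\delta_k$ if $\tilde\rho_k\ge\tilde\gamma$, and $\delta_{k+1}=\delta_k$ otherwise. Increase $k$ and go to step 2.

A null step is a *doubling step* if $\delta$ is doubled, and a *cutting step* otherwise. The *lean* version of the algorithm compresses whenever this is allowed and stores only what is required.

The only property of the cutting plane which we use is

$$m_{z_k}(y^k,x)\ge f(y^k)-\tfrac L2\|y^k-x\|^2\qquad\text{if }\|y^k-x\|\le r.\tag{9}$$

In steps 4 and 5 one may therefore replace $z_k$ by an index maximizing $m_z(y^k,x)$. This is the rule of [1]. With it, our scheme is the algorithm of [1] with recycling, a floor for $\delta$, and a restriction on when to compress. The cheaper rule stated above avoids the maximization which is found to be costly in [1, Section 10.3].

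**Remark 5.1.** On a large open ball, a finite convex function is of the form (2) with its affine support functions as $f_z$. Recycling then just means keeping the aggregate plane, and we recover the classical proximal bundle method.

## 6. Length of inner loop

We begin with the usual facts, proved along the lines of [1, Section 8].

**Lemma 6.1.** *All proximity parameters lie in an interval $[\underline\delta,\bar\delta]$. Within an inner loop the gaps are positive and nonincreasing. At a cutting step, $d_k=h_k-h_{k+1}$ satisfies*

$$(1-\tilde\gamma)h_k\le d_k+2G\sqrt{2d_k/\underline\delta}.\tag{10}$$

*Every inner loop is finite.*

**Proof.** If $\delta_k\ge G/r$, then $\|y^k-x\|\le r$, and (7), (9) give $\tilde\rho_k-\rho_k\le L/(2\delta_k)$. Doubling is therefore possible only if
$$\delta_k\le\max\{G/r,\ L/(2(\tilde\gamma-\gamma))\}.$$
This yields $\bar\delta$. From now on we put $\Lambda=\bar\delta+L$, so that every gap certifies its serious iterate. Gaps are positive because $x$ is not critical.

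We always have $\pi_k\in\operatorname{co}\mathcal G_{k+1}$ and $\delta_{k+1}\ge\delta_k$. Hence (6) gives $d_k\ge\frac{\delta_k}2\|y^{k+1}-y^k\|^2$. At a cutting step,
$$\psi_{k+1}(y^k)\ge\psi_k(y^k)+(1-\tilde\gamma)p_k .$$
The function $\psi_{k+1}$ has Lipschitz constant $2G$ on the ball of radius $G/\delta_k$ about $x$, which contains $y^k$ and $y^{k+1}$. This proves (10).

In an infinite inner loop, all but finitely many steps would be cutting steps, and $d_k\to0$. Then $h_k\to0$ by (10), so $x$ would be critical. □

Estimate (10) reduces the gap only by an amount of order $h_k^2$, which is the source of the known sublinear bounds. The following lemma is the key to our result. A fixed number of steps, taken together, reduces the gap by an amount of order $h_k$.

**Lemma 6.2.** *Let $\bar x\in X$ satisfy* (H1) *and* (H2)*, and let $A\ge1$. There are $N\in\mathbb N$, $\eta\in(0,1)$ and $h_*>0$ with the following property. Suppose steps $k,\dots,k+N$ of an inner loop at $x$ are cutting steps without compression, and*

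$$h_k\le h_*,\qquad \|x-\bar x\|^2\le Ah_k,\qquad f(x)-f(\bar x)\le Ah_k .\tag{11}$$

*Then $h_{k+N}\le(1-\eta)h_k$. The numbers $N$ and $\eta$ depend only on $s,A,G,L,M,\mu,\alpha,\underline\delta,\tilde\gamma$.*

**Proof.** Normalize $\bar x=0$ and $f(\bar x)=0$, and write $h=h_k$, $\delta=\delta_k$. Assume that $h_{k+N}>(1-\eta)h$. We shall fix $\eta$ and $h_*$, and then bound the number of steps. The letter $C$ denotes constants which depend only on the quantities listed in the statement, and in particular not on $h,\eta,N$.

For $k\le i\le k+N$ decompose $y^i=u_i+v_i$ along $\mathcal U\oplus\mathcal V$. Write the cutting plane $c_i=m_{z_i}(\cdot,x)$ as
$$c_i(u+v)=-e_i+b_i^\top u+a_i^\top v,\qquad b_i\in\mathcal U,\quad a_i\in\mathcal V,\quad \|a_i+b_i\|\le G.$$
By (7) and (11), both $\|y^i-x\|$ and $\|y^i\|$ are at most $C\sqrt h$.

1\) Let $i<j$. Since $\psi_j\ge\psi_i$, estimate (6) gives

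$$\tfrac\delta2\|y^j-y^i\|^2\le h_i-h_j\le\eta h.\tag{12}$$

Recall that $p_i=h_i+\frac\delta2\|y^i-x\|^2$, where the last term is at most $h$. Thus (12) implies
$$|p_i-p_j|\le\eta h+2\sqrt\eta\,h\le3\sqrt\eta\,h.$$
The plane $c_i$ is still present at step $j$, so $c_i(y^j)\le f(x)-p_j$. Since step $i$ is a cutting step, $c_i(y^i)>f(x)-\tilde\gamma p_i$. Together with $p_i\ge(1-\eta)h$, this gives

$$c_i(y^j)\le Ah,\qquad c_i(y^i)-c_i(y^j)\ge(1-\tilde\gamma-4\sqrt\eta)\,h.\tag{13}$$

2\) We now show that $c_i$ nearly passes through the origin and is nearly flat along $\mathcal U$. Let $h_*$ be small. By (3) and (11),

$$c_i(y)\le f(y)+L\|y\|^2+LAh\qquad(\|y\|\le r/2).\tag{14}$$

By (9), and by (4) at $\bar x$,

$$-e_i+b_i^\top u_i+a_i^\top v_i=c_i(y^i)\ge\sigma(v_i)-Ch.\tag{15}$$

Put $E_i=e_i+(LA+1)h$. Then (14) at $y=0$ gives $E_i\ge h$, and (15) gives $E_i\le C\sqrt h$. So the test points used next are small enough for (H2).

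If $b_i\ne0$, insert $y=\sqrt{E_i}\,b_i/\|b_i\|$ in (14). The first half of (H2) yields

$$\|b_i\|\le C\sqrt{E_i}.\tag{16}$$

Next insert $y=2v_i$. The second half of (H2) yields
$$-e_i+2a_i^\top v_i\le2\sigma(v_i)+C\|v_i\|^{1+\alpha}+Ch.$$
Subtracting twice (15) cancels the terms $a_i^\top v_i$ and $\sigma(v_i)$. In view of (16), what remains is
$$E_i\le C\sqrt{hE_i}+C\big(h+\|v_i\|^{1+\alpha}\big).$$
Therefore

$$E_i\le C\big(h+\|v_i\|^{1+\alpha}\big).\tag{17}$$

3\) We can now eliminate $\mathcal U$. There is a constant $C_1$ such that for all $i$, and all $j>i$,

$$a_i^\top v_i\ge\mu\|v_i\|-C_1h,\tag{18}$$
$$a_i^\top v_j\le C_1\big(h+\|v_i\|^{1+\alpha}\big),\tag{19}$$
$$a_i^\top(v_i-v_j)\ge(1-\tilde\gamma)h-C_1\sqrt\eta\,\big(h+\|v_i\|^{1+\alpha}\big).\tag{20}$$

Indeed, (15), (16) and (H1) give
$$a_i^\top v_i\ge\mu\|v_i\|+\big(E_i-C\sqrt{hE_i}\big)-Ch,$$
and the bracket is at least $-C^2h/4$. This is (18). The first part of (13) gives
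$$a_i^\top v_j\le e_i+\|b_i\|\|u_j\|+Ah\le CE_i,$$
so (19) follows from (17). Finally, $|b_i^\top(u_i-u_j)|\le C\sqrt\eta\,E_i$ by (12) and (16). So (20) follows from the second part of (13) and from (17).

Put $\beta=(1-\tilde\gamma)/2$ and $R=\max\{1,4C_1/\mu\}$, and fix $\eta\in(0,1)$ with $2C_1\sqrt\eta\le\beta$. Call step $i$ *near* if $\|v_i\|\le Rh$, and *far* otherwise.

4\) We count the near steps. For small $h_*$, a near step has $\|v_i\|^{1+\alpha}\le h$. By (20), $\|v_i-v_j\|\ge\beta h/G$ for all $j>i$. The near points are thus separated points in a ball of radius $Rh$ in $\mathcal V$. Comparing volumes, we see that there are at most $(1+2GR/\beta)^s$ of them.

5\) We count the far steps, of which there are none if $s=0$. Partition the unit sphere of $\mathcal V$ into at most $(1+16G/\mu)^s$ sets of diameter at most $\mu/(4G)$. Classify the far steps by the set containing $v_i/\|v_i\|$.

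Let $i<j$ belong to the same class. By (18) we have $a_i^\top v_i\ge\frac34\mu\|v_i\|$, and hence $a_i^\top v_j\ge\frac12\mu\|v_j\|$. Since $C_1h\le\frac14\mu\|v_j\|$, estimate (19) gives
$$\|v_j\|\le R\|v_i\|^{1+\alpha}\le\|v_i\|^{1+\alpha/2},$$
again for small $h_*$. So the norms decrease superlinearly within a class.

On the other hand, for small $h_*<1$ all far steps satisfy $h<\|v_i\|\le h^{1/3}$. A class with $l$ members therefore has $(1+\alpha/2)^{l-1}<3$, whence $l\le4/\alpha$.

6\) Altogether,
$$N+1\le(1+2GR/\beta)^s+\tfrac4\alpha(1+16G/\mu)^s .$$
Choosing $N$ as the right-hand side, rounded up, gives a contradiction. □

## 7. Convergence of outer loop

Let $x^j$ be the serious iterates, and let $\hat h_j$ be the last gap of the inner loop at $x^j$. By step 3 and (7),

$$f(x^{j+1})\le f(x^j)-\gamma\hat h_j,\qquad \|x^{j+1}-x^j\|^2\le C_2\hat h_j,\qquad \hat h_j\text{ certifies }x^j,\tag{21}$$

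with $C_2=2/\underline\delta$. The next lemma is of a familiar type, see [2, 8, 17]. We need it in a form which yields (11).

**Lemma 7.1.** *Let an infinite sequence satisfy* (21)*, and let $\bar x\in D$ be an accumulation point. Then $\hat h_j\to0$ and $\bar x$ is critical.*

*If $\bar x$ satisfies* (H3)*, then $x^j\to\bar x$. Put $\Delta_j=f(x^j)-f(\bar x)$ and $\kappa'=2+8\kappa\Lambda$. For all large $j$, and every $h$ certifying $x^j$,*

$$\Delta_j\le\kappa'h,\qquad \Delta_{j+1}\le(1-\gamma/\kappa')\Delta_j,\qquad \|x^j-\bar x\|^2\le C_3\Delta_j,\tag{22}$$

*where $C_3$ depends only on $C_2,\gamma,\kappa'$.*

**Proof.** The $\Delta_j$ decrease to $0$, and $\gamma\hat h_j\le\Delta_j$. Passing to the limit in (5) shows that $\bar x$ is critical.

Assume (H3). By Lemma 2.1 there are $h'>0$ and a ball $U$ about $\bar x$ such that $f(x)-f(\bar x)\le\kappa'h$ whenever $x\in U$ is certified by some $h\le h'$. Shrinking $U$ so that $f-f(\bar x)\le h'$ on $U$ removes the restriction on $h$.

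The first two estimates in (22) thus hold whenever $x^j\in U$. Also $\|x^{j+1}-x^j\|\le\sqrt{C_2\Delta_j/\gamma}$. Starting from $x^j\in U$, the path up to the first exit from $U$ therefore has length at most
$$\frac{\sqrt{C_2\Delta_j/\gamma}}{1-\sqrt{1-\gamma/\kappa'}} .$$
If $x^j$ is close enough to $\bar x$, no exit occurs. The sequence then converges, necessarily to $\bar x$, and the length bound gives the third estimate. □

We now number all trial steps, serious or null, consecutively by $t=1,2,\dots$. Let $x(t)$ be the serious iterate at which step $t$ is taken, and let $h(t)$ be its gap.

**Theorem 7.2.** *Let $f$ be of the form* (2)*. Suppose the algorithm does not stop, its serious iterates stay in a compact subset of $D$, and one of their accumulation points $\bar x$ is nondegenerate. Then there are $C>0$ and $\theta\in(0,1)$ such that*

$$h(t)+\big(f(x(t))-f(\bar x)\big)+\|x(t)-\bar x\|^2\le C\theta^{\,t}\qquad\text{for all }t.$$

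*The rate $\theta$ depends only on $s$, the constants $G,L,r,\mu,M,\alpha,\kappa$, the parameters of the algorithm and the initial $\delta_1$. In the lean version, the number of stored planes is bounded over the whole run.*

**Proof.** 1) By Lemmas 4.1 and 7.1, for large $j$ every gap $h$ of the $j$th inner loop satisfies

$$\Delta_j/\kappa'\le h\le C_0\hat h_{j-1}\le C_0\Delta_{j-1}/\gamma.\tag{23}$$

Put $A=\kappa'\max\{1,C_3\}$, and take $N,\eta,h_*$ from Lemma 6.2, with $h_*<1$. Choose $t_0$ at the beginning of an inner loop, so late that (11), (22), (23) and Lemma 4.1 apply from then on.

2\) Let $t\ge t_0$, and suppose $J$ of the steps $t_0,\dots,t-1$ are serious. The quantity $\log h$ does not increase within inner loops, and it increases by at most $\log C_0$ at a serious step. Its total decrease within inner loops is therefore at most
$$B=J\log C_0+\log(1/h(t)).$$

There are at most $B/\log2$ compressions. There are at most $J+\log_2(\bar\delta/\underline\delta)$ doubling steps, because a serious step at most halves $\delta$. Let $P$ be the number of steps which are serious, doubling or compressing.

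The remaining steps form at most $P+1$ runs of cutting steps without compression. Divide each run into blocks of $N+1$ steps and a shorter remainder. By Lemma 6.2, each block lowers $\log h$ by at least $\eta$. Hence

$$t-t_0\le P+(N+1)(P+1+B/\eta)\le C_4\big(1+J+\log(1/h(t))\big).\tag{24}$$

3\) By (22) and (23),
$$J\le(\kappa'/\gamma)\log(1/h(t))+O(1).$$
Substituting this in (24) gives $h(t)\le C\theta^t$, with $\theta$ as stated. The other two terms are at most $Ah(t)$ by (11).

4\) In the lean version, the bundle has at most three elements after a serious step or a compression, and it gains at most one element per step. An inner loop contains at most $\log_2(\bar\delta/\underline\delta)$ doubling steps. After $t_0$, Lemma 6.2 therefore bounds the number of steps until either the gap has halved or a serious step occurs. This bounds the size of the bundle. □

## 8. Eigenvalue optimization and $H_\infty$-synthesis

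We now examine the hypotheses. For $f$ as in (1), let $\Omega(\bar x)$ be the set of active frequencies. We assume that $\Omega$ is a compact metric space on which $F(\bar x,\cdot)$ and $F'(\bar x,\cdot)$ are Lipschitz. Consider the following condition on the peaks.

**(P)** The multiplicity of $\lambda_1(F(\bar x,\omega))$ is locally constant on $\Omega(\bar x)$, and for some $c>0$,
$$\lambda_1(F(\bar x,\omega))\le f(\bar x)-c\operatorname{dist}(\omega,\Omega(\bar x))^2\qquad(\omega\in\Omega).$$

This is automatic if $\Omega$ is finite. For finitely many peaks it asks only that none of them be flat, and eigenvalues may coalesce there, as observed in [1, Section 10.5]. In the all-pass case $\Omega(\bar x)=\Omega$ the inequality holds trivially.

**Proposition 8.1.** *At a critical point,* (P) *implies* (H2) *with $\alpha=1$.*

**Proof.** Put $S(\omega)=f(\bar x)I-F(\bar x,\omega)\succeq0$. Given $z=(\omega,e)$, let
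$$\epsilon=e^{\mathsf H}S(\omega)e=f(\bar x)-f_z(\bar x).$$
By (P) there is $\omega'\in\Omega(\bar x)$ within distance $\sqrt{\epsilon/c}$ of $\omega$. Since $\|S(\omega)e\|^2\le\|S(\omega)\|\epsilon$, we get $\|S(\omega')e\|\le C\sqrt\epsilon$.

The rank of $S$ is locally constant on the compact set $\Omega(\bar x)$, so its positive eigenvalues are bounded away from zero there. Thus $e$ lies within $C\sqrt\epsilon$ of a unit vector $e'\in\ker S(\omega')$. The index $z'=(\omega',e')$ is active, and $\|\nabla f_z(\bar x)-\nabla f_{z'}(\bar x)\|\le C\sqrt\epsilon$. For small $d$ it follows that
$$f_z(\bar x+d)\le f(\bar x)-\epsilon+\sigma(d)+C\sqrt\epsilon\,\|d\|+\tfrac L2\|d\|^2\le f(\bar x)+\sigma(d)+C'\|d\|^2 .$$
Take the maximum over $z$, and note that $\sigma$ vanishes on $\mathcal U$. □

For linear semidefinite programs, strict complementarity alone suffices. The error bound behind this is classical [20].

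**Proposition 8.2.** *Let $f=\lambda_1\circ F$ with $F$ affine. Then* (H1) *implies* (H2) *and* (H3).

**Proof.** Condition (H2) follows from Proposition 8.1. Write $F(\bar x+d)=F(\bar x)+\mathcal B(d)$, and partition matrices according to the leading eigenspace of $F(\bar x)$ and its orthogonal complement. Linear maps commute with relative interiors of convex sets. So (H1) provides $Y\succ0$ with $\operatorname{Tr}Y=1$ and $\operatorname{Tr}(Y\mathcal B_{11}(d))=0$ for all $d$.

For small $d$ put
$$\Delta=f(\bar x+d)-f(\bar x),\qquad W=f(\bar x+d)I-F(\bar x+d)\succeq0.$$
Then $W_{11}=\Delta I-\mathcal B_{11}(d)$, $W_{12}=-\mathcal B_{12}(d)$ and $\operatorname{Tr}(YW_{11})=\Delta$. Therefore
$$\|W_{11}\|\le C\Delta,\qquad \|W_{12}\|^2\le\|W_{11}\|\|W_{22}\|\le C\Delta.$$
The projection $d'$ of $d$ onto $\ker\mathcal B_{11}\cap\ker\mathcal B_{12}$ thus satisfies $\|d-d'\|\le C\sqrt\Delta$. As $d'$ is small, $f(\bar x+d')=f(\bar x)$. By convexity, $\Delta\le C\|g\|\sqrt\Delta$ for every $g\in\partial f(\bar x+d)$, which is (H3). □

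For nonconvex $f$, estimate (4) shows that (H3) follows from

$$\|x-\bar x\|\le C\operatorname{dist}(0,\partial f(x))\qquad\text{near }\bar x.\tag{25}$$

Drusvyatskiy and Ioffe [6] prove that (25) holds if $f$ is continuous and semialgebraic and has *quadratic growth* at $\bar x$, meaning that $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ nearby for some $c>0$.

Nondegeneracy is also generic. The following argument is adapted from [7].

**Proposition 8.3.** *Let $f$ in* (2) *be semialgebraic. For all $b$ outside a semialgebraic set of dimension less than $n$, every critical point of $f^b(x)=f(x)-b^\top x$ is nondegenerate.*

**Proof.** We use smooth cell decomposition and the fibre dimension formula [21].

1\) Partition $D$ into finitely many semialgebraic $C^2$ manifolds $\mathcal M$, on each of which $f$ is $C^2$ and $\partial f(x)$ has constant dimension $s_{\mathcal M}$. By (4), all elements of $\partial f(x)$ have the same projection onto $T_x\mathcal M$, namely the gradient of $f|_{\mathcal M}$. Hence $\dim\mathcal M+s_{\mathcal M}\le n$, and the graph of $\partial f$ has dimension at most $n$.

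The part of the graph over manifolds with $\dim\mathcal M+s_{\mathcal M}<n$ has dimension less than $n$. So does the set of pairs $(x,b)$ with $b$ in the relative boundary of $\partial f(x)$. Exclude all $b$ occurring in these two sets.

A critical point $\bar x\in\mathcal M$ of $f^b$ then satisfies (H1), and $T_{\bar x}\mathcal M=\mathcal U$. For $u\in\mathcal U$, the point $\bar x+u$ lies within $O(\|u\|^2)$ of $\mathcal M$. The function $f^b$ is locally Lipschitz, and its restriction to $\mathcal M$ is $C^2$ with zero gradient at $\bar x$. This gives the first half of (H2).

2\) Let $\sigma$ refer to $f^b$. The semialgebraic function
$$\tau\mapsto\tau^{-1}\max_{\|d\|=1}\big|f^b(\bar x+\tau d)-f^b(\bar x)-\tau\sigma(d)\big|$$
tends to $0$ as $\tau\downarrow0$, because $f^b$ is locally Lipschitz and directionally differentiable. It is therefore $O(\tau^\alpha)$ for some $\alpha\in(0,1]$. This completes (H2).

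3\) Take a $C^1$ cell decomposition of the graph of $\partial f$, with $b$ as the base variable, and exclude the base cells which are not open. Over an open cell, the graph has dimension at most $n$ and so consists of finitely many disjoint $C^1$ sections $b\mapsto x_i(b)$. Let $\bar x=x_i(b)$. If $x$ is near $\bar x$ and $g\in\partial f^b(x)$ is small, then $x=x_i(b+g)$. Hence (25) holds for $f^b$, and so does (H3). □

In $H_\infty$-synthesis we have $f(x)=\|T(K(x),\cdot)\|_\infty^2$, where $T$ is the closed-loop transfer matrix as in [1, Section 10]. We assume that the controller matrices $K(x)$ are polynomial in $x$, and we let $D$ be the set of stabilizing parameters. Then $f$ is semialgebraic, and $F=T^{\mathsf H}T$ is smooth in $(x,\arctan\omega)\in D\times[0,\pi/2]$. Condition (P) is understood in this frequency coordinate. We have thus proved the following.

**Corollary 8.4.** *Suppose the algorithm does not stop and its serious iterates stay in a compact subset of $D$. The conclusions of Theorem 7.2 hold in each of these cases.*

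(a) *The objective is the maximum eigenvalue of an affine matrix function, and an accumulation point satisfies* (H1).

(b) *The objective is the squared $H_\infty$-norm above, and an accumulation point satisfies* (H1), (P) *and quadratic growth.*

(c) *The objective is $f(x)-b^\top x$, where $f$ in* (2) *is semialgebraic and $b$ lies outside a null set depending only on $f$.*

## 9. What is lost without recycling

Suppose that step 3 no longer requires $\pi_k$ to enter the new bundle. Lemmas 6.1, 6.2 and 7.1 are not affected.

**Theorem 9.1.** *Without recycling, and under the other hypotheses of Theorem 7.2, the accuracy $f(x)-f(\bar x)\le\varepsilon$ is reached in $O(\log^2(1/\varepsilon))$ trial steps. This order is attained by a convex function of the form* (1) *on $\mathbb R^2$, when each inner loop starts with one active plane and adds one cutting plane per null step, deleting none.*

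**Proof.** 1) Every first gap is at most $G^2/(2\underline\delta)$. By Lemma 6.1, a bounded number of steps either ends the inner loop or brings the gap below $h_*$. For large $j$, the count leading to (24), together with (22), then bounds the length of the $j$th inner loop by $O(1+\log(1/\Delta_j))$. Only $O(\log(1/\varepsilon))$ inner loops have $\Delta_j>\varepsilon$. This proves the upper bound.

2\) Write $x=(u,v)$ and $w=u+v$. For a small constant $c>0$ let
$$f_{\xi,\tau}(x)=\xi v+c\big(\tau w-\tfrac12\tau^2\big)=\xi v+\tfrac c2w^2-\tfrac c2(w-\tau)^2,\qquad \xi=\pm1,\ |\tau|\le2 .$$
These affine functions are the entries of a diagonal $2\times2$ matrix depending on $\tau$. For $|w|\le2$ their maximum is $f=|v|+\frac c2w^2$. It is coercive, and its only critical point $0$ is nondegenerate. Take $\delta_1=\underline\delta=1$. As $\tilde\rho_k=\rho_k$, the proximity parameter stays equal to $1$.

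3\) Consider an inner loop at $x=(u_0,v_0)\neq0$, with $\varrho=\|x\|$ small in terms of $c$. By symmetry we may assume that its first index is $(1,w_0)$. The first trial point is a null step with $v_1<0$ and $w_1=-1+O(\varrho)$.

Suppose the cuts so far are $(-1,w_1),\dots,(-1,w_k)$, with $|w_{i+1}|\le c|w_i|$ and $|w_k|\ge\varrho^{1/3}$. Then $\varrho\le c^2|w_k|$. Solve the tangent program with only the planes $(1,w_0)$ and $(-1,w_k)$. If their multipliers are $1-\lambda$ and $\lambda$, the solution is
$$u=u_0-c\bar\tau,\qquad v=v_0-(1-2\lambda)-c\bar\tau,\qquad \bar\tau=(1-\lambda)w_0+\lambda w_k .$$
For $\lambda=0$ or $\lambda=1$, the plane with zero multiplier would be the higher one at this point. So both planes are active, which means
$$v=\tfrac c4(w_k-w_0)(2w-w_0-w_k).$$
With absolute implied constants we obtain first $v=O(c|w_k|)$, then $\lambda=\frac12+O(c)$, and finally
$$v=-\tfrac c4w_k^2\,(1+O(c))<0,\qquad w=-\tfrac c2w_k\big(1+\tfrac12w_k+O(c)\big).$$
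Since $|w_k|\le1.1$, this gives $\frac c5|w_k|\le|w|\le c|w_k|$.

The older cuts are inactive here, because $|w-w_i|>|w-w_k|$ for $1\le i<k$. So this point is $y^{k+1}$. It is a null step, because $f(y^{k+1})\ge\frac c2w^2>2\varrho\ge f(x)$. By induction, the inner loop has length at least a constant times $\log(1/\varrho)$.

4\) Start at $x^1=(1,0)$. All serious iterates then have $|w|\le1$ and $|v|\le c/2$. Put $\zeta=c(5+2/\sqrt\gamma)$, and take $c$ so small that $\zeta\le\gamma/8$. We claim that $f(x)\le2cw^2$ at every serious iterate, and that $|w^+|\ge(1-\zeta)|w|$.

Assume the first inequality at $x$. Let $\hat h$ be the last gap of the inner loop, and let $\bar\tau$ be the mean of $\tau$ under the last aggregate. Equality in (8) gives
$$\tfrac c2(w-\bar\tau)^2\le\hat h\le f(x)/\gamma,$$
so $|\bar\tau|\le(1+2/\sqrt\gamma)|w|$. Since $|u^+-u|=c|\bar\tau|$ and $|v^+-v|\le2f(x)\le4c|w|$, the second inequality follows. In particular, $(w^+)^2\ge(1-\gamma/4)w^2$.

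If $f(x)\le cw^2$, the first inequality now holds at $x^+$ as well. Otherwise $|v|\ge f(x)/2$. Testing the tangent program at the point $(w,0)$ gives $\hat h\ge|v|-v^2\ge f(x)/4$. Hence
$$f(x^+)\le(1-\gamma/4)f(x)\le2c(w^+)^2,$$
which proves the claim.

5\) By part 4, reaching $f\le\varepsilon$ takes at least a constant times $\log(1/\varepsilon)$ serious steps. By Lemma 7.1, $\|x^j\|$ decays at least geometrically. Part 3 then shows that, for large $j$, the $j$th inner loop has length at least a constant times $j$. Summing over $j$ completes the proof. □

## 10. Degenerate critical points

Conditions (H1) and (H2), and the exponential dependence on $s$, can be removed by recycling all planes and choosing the trial points differently. In this section we assume that $D=\mathbb R^n$, that $f$ is bounded below, that $\|\nabla^2f_z\|\le L$ everywhere for a known $L>0$, and that $\|\nabla f_z\|\le G$ on the initial level set.

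We freeze $\delta=L$, so that gaps certify with $\Lambda=2L$ and $r=\infty$. The first bundle consists of one active index. Given the function $\psi$ and the gap $h$ of the current bundle, a step of the *centered algorithm* is as follows.

1. Stop if $h=0$. Otherwise let $\tau$ be the integer power of $2$ with $2\tau\le h<4\tau$.
2. Evaluate $f$ at the center of gravity $y$ of $S=\{\psi\le f(x)-\tau\}$, and add the active index to the bundle.
3. If $f(y)\le f(x)-\tau$, replace $x$ by $y$ and recycle the whole bundle.

Centers of gravity were introduced into convex minimization in [16, 18]. Restarting that method at each serious iterate gives a bound of order $n\log(1/h)$ per serious step. With recycling, the logarithm is paid only once.

**Theorem 10.1.** *Under the assumptions of this section there is an absolute constant $C$ with the following properties. If the centered algorithm has made $t$ steps, $J$ of them serious, and its current gap is $h>0$, then*

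$$t\le Cn\Big(J+\log\frac{G^2}{Lh}\Big).\tag{26}$$

(a) *Within $Cn\big(1+L(f(x^1)-\inf f)\varepsilon^{-2}+\log(1+G/\varepsilon)\big)$ steps, it finds a point at distance at most $\varepsilon/L$ from some $\hat x$ with $\operatorname{dist}(0,\partial f(\hat x))\le\varepsilon$.*

(b) *If it makes infinitely many serious steps and an accumulation point $\bar x$ satisfies* (H3)*, then $f(x)-f(\bar x)\le\varepsilon$ after $Cn(1+\kappa L)\log(1/\varepsilon)+O(1)$ steps.*

**Proof.** 1) Let $y^*$ minimize $\psi$. By (6), both $x$ and $S$ lie in the ball about $y^*$ of radius $\sqrt{2h/L}$, which is at most $G/L$ by (8). On the ball of radius $G/L$ about $y^*$, the function $\psi$ has Lipschitz constant $3G$. Since $S\supset\{\psi\le\psi(y^*)+h/2\}$, the set $S$ contains a ball of radius $h/(6G)$.

2\) Primes denote quantities after the step. Consider a null step with $\tau'=\tau$. Then $\psi'(y)\ge f(y)>f(x)-\tau$ by (3). So $S'$ is a convex subset of $S$ which misses its center of gravity. By Grünbaum's theorem [11], every closed halfspace containing the center of gravity of a convex body contains at least the fraction $1/e$ of its volume. Hence
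$$\operatorname{vol}S'\le(1-1/e)\operatorname{vol}S.$$

3\) Consider a serious step. We have $\|x'-x\|\le\sqrt{8h/L}$. By equality in (8), the aggregate $\pi$ satisfies $f(x)-f_\pi(x)\le h$ and $\|\nabla f_\pi(x)\|\le\sqrt{2Lh}$. Therefore
$$f(x')-f_\pi(x')\le9h,\qquad \|\nabla f_\pi(x')\|\le3\sqrt{2Lh}.$$
Now (8) gives $h'\le18h$, and so $\tau'\le32\tau$.

Every $w\in S'$ satisfies $\|w-x'\|\le\sqrt{8h'/L}$, and hence $\|w-x\|\le15\sqrt{h/L}$. All indices have been recycled, so two applications of (3) give
$$\psi(w)\le\psi'(w)+L\|w-x\|^2\le\psi(y^*)+226h.$$
After a null step, this bound on $\psi$ over $S'$ holds trivially. By convexity, every step thus satisfies
$$S'\subset y^*+452\,(S-y^*),\qquad \operatorname{vol}S'\le452^n\operatorname{vol}S.$$

4\) A null step which changes $\tau$ at least halves it. There are therefore at most $5J+\log_2(G^2/(Lh))$ such steps. By part 1, the initial volume exceeds the current one by a factor of at most $(6G^2/(Lh))^n$. Since $G^2/(Lh)\ge2$, parts 2 and 3 now give (26).

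5\) A serious step lowers $f$ by at least $h/4$. As long as $h>\varepsilon^2/(16L)$, we thus have $J\le64L(f(x^1)-\inf f)/\varepsilon^2$. So (a) follows from (26) and Lemma 2.1. Finally, (21) holds with $\gamma=1/4$ and $C_2=8/L$. So (b) follows from (22) and (26), with $\kappa'=2+16\kappa L$. □

Theorem 10.1 counts evaluations of $f$ only. It does not account for the cost of computing centers of gravity or of linearizing the stored functions again.

## Conclusion

At a nondegenerate limit point, the proximity control algorithm with a recycled aggregate and delayed compression converges linearly in the total number of trial steps. It needs no knowledge of eigenvalue multiplicities or of the set of peaks. Recycling keeps each inner loop at the scale of the previous one, and at that scale a bounded number of null steps reduces the gap by a fixed factor. Without recycling, a logarithmic factor can be lost.

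The analysis does not cover compression to three planes at every step. We also leave open whether, for the algorithm of Section 5, strict complementarity can be dropped or the dependence on $s$ made polynomial.
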